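\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Order-preserving improvement of universal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code of the natural numbers is a non-decreasing sequence of codeword lengths whose Kraft sum is $1$. Filmus showed that every code can be improved by a number of bits tending to infinity. We ask whether this can be done by a \emph{jump}, an operator which improves every code and preserves the order of codes up to additive constants. We show that no jump is Borel: every order-preserving Borel operator fails on arbitrarily good codes, which play the role of Elias's $\omega$-code. On the effective codes, a jump can be computed from programs but not from oracles. The existence of a jump on all codes is independent of ZFC.
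\end{abstract}

\section{Introduction} \label{sec:introduction}
There is no best way to encode the natural numbers: for every code there is another which saves more and more bits on large inputs. A method for improving codes should presumably respect their quality, so that a better input never leads to a worse output. Is there a method which does so, and which improves every code?

Elias~\cite{elias} built his universal codes by iterating a simple operation which does respect quality. Filmus~\cite{filmus} ordered codes by their asymptotic lengths, found a code which Elias's operation fails to improve, and gave a more elaborate construction which always succeeds. He wondered whether a simpler construction exists, and left open how to generalize the passage from Elias's operation to its limit, the $\omega$-code. He also proved that the existence of a \emph{scale}, a well-ordered cofinal set of codes, is independent of ZFC.

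We call an order-preserving operator which improves every code a \emph{jump}. Jumps on abstract partial orders, with a weaker notion of improvement, were studied by Hinman and Slaman~\cite{hs} and by Andrews et al.~\cite{almmv}. Questions in the same spirit have been asked about strengthening arithmetical theories~\cite{sv,mw}, and about assigning Borel hulls to null sets~\cite{em}. We know of no earlier treatment of the question for codes, or for convergent series.

In Section~\ref{sec:stable} we show that the failure of Elias's operation is shared by all order-preserving Borel operators. Each of them has arbitrarily good \emph{stable} codes, on which it saves at most a constant number of bits. The $\omega$-code is stable for Elias's operation, and our proof can be read as a generalization of its construction.

Stable codes need not be effective, so the question has to be asked again for effective codes. In Section~\ref{sec:effective} we show that the answer depends on how the input is presented. An algorithm which receives a program for the code can compute a jump, whereas an algorithm which only queries codeword lengths cannot.

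Finally, we allow arbitrary operators. In Section~\ref{sec:jump} we prove that the existence of a jump is independent of ZFC. It is strictly weaker than the existence of a scale, and the values of the cardinals in Cicho\'n's diagram do not in general decide it.

\section{Definitions} \label{sec:definitions}
We follow~\cite{filmus} in identifying a code with its codeword lengths, and in using \emph{effective} to mean recursive. The set $\NN$ contains zero.

\begin{definition}
A \emph{code} is a non-decreasing function $c\colon \NN \to \NN$ such that $\sigma(c) = \sum_n 2^{-c(n)}$ equals $1$. We write $c \preceq d$ if $c-d$ is bounded from above, and $c \prec d$ ($c$ is \emph{better} than $d$) if $c(n)-d(n) \to -\infty$.

An \emph{operator} is a map $F$ from codes to codes. It is \emph{order-preserving} if $c \preceq d$ implies $F(c) \preceq F(d)$. It is a \emph{jump} if moreover $F(c) \prec c$ for all $c$. A code $c$ is \emph{stable} for $F$ if $c \preceq F(c)$.
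\end{definition}

We will use \emph{Filmus's theorem}~\cite[\S3]{filmus}: given countably many codes, some code is better than all of them.

It is convenient to trade codes for series which need be neither monotone nor normalized. Let $\ell$ be the set of sequences $x$ of non-negative reals with $\|x\| = \sum_k x(k) < \infty$. Inequalities, infima and suprema in $\ell$ are pointwise. We write $x \lesssim y$ if $x \leq Cy$ for some constant $C$, and $x \ll y$ if $y$ is everywhere positive and $x(k)/y(k) \to 0$. A \emph{description} of $x$ is an oracle which approximates $\|x\|$ and each $x(k)$ to any requested accuracy.

Codes become series by Cauchy condensation. For a code $c$, put
\[
 \hat c(k) = 2^{k-c(2^k-1)}, \qquad r_c(k) = 1 - \sum_{n < \lfloor 2^{k-1} \rfloor} 2^{-c(n)}.
\]
The rationals $r_c(k)$ decrease from $1$ to the limit $0$. Since $c$ is non-decreasing,
\begin{equation} \label{eq:tail}
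 \hat c(k) \leq 2\bigl(r_c(k) - r_c(k+1)\bigr), \qquad \text{and so} \qquad \sum_{k \geq K} \hat c(k) \leq 2 r_c(K).
\end{equation}
In particular $\|\hat c\| \leq 2$. For the opposite direction, let $\kappa(n) = \lfloor \log_2(n+1) \rfloor$, and for $x \in \ell$ let
\[
 b_x(k) = 2^{-k} \Bigl( 2^{-k} + \sum_j 2^{-|j-k|} x(j) \Bigr).
\]

\begin{lemma} \label{lem:check}
For every $x \in \ell$ there is a code $\check x$ such that $\check x(n) + \log_2 b_x(\kappa(n))$ is bounded. A single algorithm computes such a code from any description of $x$.
\end{lemma}
\begin{proof}
We have $b_x(k)/4 \leq b_x(k+1) \leq b_x(k)$. The description lets us approximate each $b_x(k)$, as well as the sum
\[ \sum_n b_x(\kappa(n)) = \sum_k 2^k b_x(k) = 2 + \sum_j (3-2^{-j})x(j). \]
Compute integers $a_k$ with $|a_k + \log_2 b_x(k)| < 1$. Replacing $a_k$ by $\max_{j \leq k} a_j$ preserves this inequality, and gives $0 \leq a_{k+1} - a_k \leq 3$. Compute an integer $C$ for which $e(n) = a_{\kappa(n)} + C$ satisfies $\sigma(e) < 1$. By comparison with the displayed series, we can approximate $\rho_0 = 1-\sigma(e)$ to any accuracy.

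For $j \geq 1$, choose $m_j \in \{0,1,2\}$ so that $\rho_j = 2\rho_{j-1} - m_j$ lies in $(0,2)$. This can be done effectively, since the open intervals $(0,2),(1,3),(2,4)$ cover $(0,4)$. Then $\sum_j m_j 2^{-j} = \rho_0$. Let $\check x$ list, in non-decreasing order, all the terms $e(n)$ together with $m_j$ additional copies of each $j$. This is a code, and $\check x \leq e$.

At most $n+2e(n)$ entries of the list are smaller than $e(n)$, and so $\check x(n+2e(n)) \geq e(n)$. Since $e(n) = O(\log n)$, for large $n$ we get $\check x(n) \geq e(\lfloor n/2 \rfloor) \geq e(n) - 3$.
\end{proof}

The code $\check x$ is determined only up to a bounded difference, which does not affect the relations $\preceq$ and $\prec$.

\begin{lemma} \label{lem:translation}
Let $c,d$ be codes and let $x,y \in \ell$.
\begin{enumerate}[(a)]
 \item If $c \preceq d$ then $\hat d \lesssim \hat c$. If $x \lesssim y$ then $\check y \preceq \check x$.
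 \item If $c \preceq \check x$ then $x \lesssim \hat c$. If $c \prec \check x$ then $x \ll \hat c$.
 \item If $\hat c \lesssim x$ then $\check x \preceq c$. If $\hat c \ll x$ then $\check x \prec c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) follows from the formulas for $\hat c$ and $b_x$. For the others, suppose that $\kappa(n) = k$. Then $x(k) \leq 2^k b_x(k) = O(2^{k - \check x(n)})$. Taking $n = 2^k-1$ gives $x(k)/\hat c(k) = O(2^{c(n)-\check x(n)})$, which proves (b). For every $n$ with $\kappa(n) = k$ we have $2^{k-c(n)} \leq \hat c(k)$. Hence $2^{\check x(n) - c(n)} = O(\hat c(k)/x(k))$ when $x$ is positive, which proves (c).
\end{proof}

\section{Existence of stable codes} \label{sec:stable}
The codes form a Borel subset of the Baire space $\NN^\NN$, so it makes sense to speak of Borel operators. They include every operator computed by a fixed algorithm with oracle access to its input, since such an operator is continuous.

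\begin{theorem} \label{thm:stable}
Let $F_0,F_1,\ldots$ be order-preserving Borel operators, and let $d$ be a code. There is a code $c \prec d$ which is stable for every $F_i$. In particular, no jump is Borel.
\end{theorem}

The natural approach is to iterate the operator and add up the resulting series with small weights. For bounded sublinear operators on series this is the algorithm of Rubio de Francia~\cite{rdf}. Our operators preserve order only up to constants over which we have no control, and so the first step is to replace them by maps which preserve order exactly.

A \emph{rule} is a partial map $H$ from $\ell$ to $\ell$ such that $H(x) \leq H(y)$ whenever $x \leq y$ and both values are defined. Its domain can be any set.

\begin{lemma} \label{lem:rules}
For every order-preserving Borel operator $F$ there is a countable family of rules with the following property. Each $x \in \ell$ lies in the domain of some rule $H$ of the family satisfying $\widehat{F(\check x)} \lesssim H(x)$.
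\end{lemma}
\begin{proof}
The graph of $F$ is a non-empty Borel set, hence a continuous image of $\NN^\NN$~\cite{kechris}. Write it as $\{(c_\alpha,d_\alpha) : \alpha \in \NN^\NN\}$, where $c_\alpha$ and $d_\alpha$ depend continuously on $\alpha$. For $m \in \NN$ and $x \in \ell$, define the closed set
\[
 Z_m(x) = \{ \alpha : b_x(\kappa(n)) \leq m 2^{-c_\alpha(n)} \text{ for all } n \}.
\]
For each $m$ and each member $U$ of a countable base of $\NN^\NN$, let
\[
 H_{m,U}(x) = \inf \{ \hat d_\alpha : \alpha \in Z_m(x) \cap U \},
\]
defined whenever $Z_m(x) \cap U \neq \emptyset$. If $x \leq y$ then $Z_m(y) \subseteq Z_m(x)$, and so $H_{m,U}$ is a rule.

Given $x$, let $u = \widehat{F(\check x)}$. Since $\check x$ is one of the codes $c_\alpha$, the set $Z_m(x)$ is non-empty for some $m$. Every $\alpha \in Z_m(x)$ satisfies $c_\alpha \preceq \check x$, hence $d_\alpha \preceq F(\check x)$, hence $u \lesssim \hat d_\alpha$. Thus the closed sets $\{\alpha : u \leq C \hat d_\alpha\}$, for $C \in \NN$, cover $Z_m(x)$. By the Baire category theorem, applied inside $Z_m(x)$, one of them contains a non-empty set of the form $Z_m(x) \cap U$. For these $C$ and $U$ we have $u \leq C H_{m,U}(x)$.
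\end{proof}

The second step iterates all the rules at once. We assume no continuity, so the iteration is transfinite, as in the Bourbaki--Witt theorem. It stays inside $\ell$ because the outputs of each rule form a chain.

\begin{lemma} \label{lem:closure}
Given countably many rules and $a \in \ell$, there is $x \in \ell$ such that $x \geq a$, and $H(x) \lesssim x$ for each of the rules $H$ which is defined at $x$.
\end{lemma}
\begin{proof}
Replace each rule $H$ by its restrictions to the sets $\{x : \|H(x)\| \leq m\}$, for $m \in \NN$. After multiplying by positive constants, we can then assume that the rules are $H_0,H_1,\ldots$ and that $\|H_i(x)\| \leq 2^{-i}$ throughout the domain of $H_i$. By recursion on $\alpha < \omega_1$, define
\[
 y_{\alpha,i} = \sup \{ H_i(x_\beta) : \beta < \alpha,\ H_i(x_\beta) \text{ is defined} \}, \qquad x_\alpha = a + \sum_i y_{\alpha,i},
\]
where an empty supremum is zero. Both $y_{\alpha,i}$ and $x_\alpha$ are non-decreasing in $\alpha$. Since $H_i$ is a rule, $y_{\alpha,i}$ is therefore the supremum of a countable chain, and monotone convergence gives $\|y_{\alpha,i}\| \leq 2^{-i}$. Hence $x_\alpha \in \ell$.

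The reals $\|x_\alpha\|$ cannot increase strictly for $\omega_1$ steps, so $x_{\alpha+1} = x_\alpha$ for some $\alpha$. If $H_i(x_\alpha)$ is defined then $H_i(x_\alpha) \leq y_{\alpha+1,i} \leq x_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Choose a code $e \prec d$. Apply Lemma~\ref{lem:closure} to $a = \hat e$ and to all the rules which Lemma~\ref{lem:rules} provides for the operators $F_i$. The resulting $x$ satisfies $\hat e \leq x$ and $\widehat{F_i(\check x)} \lesssim x$ for all $i$. By Lemma~\ref{lem:translation}(c), the code $c = \check x$ satisfies $c \preceq e \prec d$ and $c \preceq F_i(c)$ for all $i$.
\end{proof}

\subsection{Elias's $\omega$-code}
Elias's operation, in the form given in~\cite{filmus}, is $S(c)(n) = \kappa(n) + c(\kappa(n))$. It is plainly order-preserving. The codeword lengths of the $\omega$-code are given by $E(1) = 1$ and
\[ E(N) = 1 + \lfloor \log_2 N \rfloor + E(\lfloor \log_2 N \rfloor) \qquad (N \geq 2). \]
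The corresponding code $c(n) = E(n+1)$ is stable for $S$, since for $n \geq 1$,
\[ S(c)(n) = \kappa(n) + E(\kappa(n)+1) \geq \kappa(n) + E(\kappa(n)) = c(n) - 1. \]
A related view of the $\omega$-code as a fixed point appears in Kolpakov and Rocke~\cite{kr}. In this sense, Theorem~\ref{thm:stable} supplies an $\omega$-code for every order-preserving Borel operator. Unlike Elias's code, it cannot always be effective.

\begin{lemma} \label{lem:halting}
There is an order-preserving operator $F$, computed by an oracle algorithm, such that $F(c) \preceq c$ for all $c$, and the halting problem is decidable relative to every code stable for $F$.
\end{lemma}
\begin{proof}
Fix a recursive pairing function with $\langle j,t \rangle \geq t$. If $k = \langle j,t \rangle$ and the $j$th machine halts after exactly $t$ steps, let
\[ y_c(k) = \hat c(k) + \min(2^j \hat c(k), 2^{-j}). \]
Otherwise let $y_c(k) = \hat c(k)$. By~\eqref{eq:tail}, for all $J$ and $K$ we have $\sum_{k \geq K} y_c(k) \leq 2(1+2^J) r_c(K) + 2^{-J}$. So from $c$ we can compute a description of $y_c$, and then the code $F(c) = \check y_c$. Since $\hat d \lesssim \hat c$ implies $y_d \lesssim y_c$, this operator is order-preserving. Since $\hat c \leq y_c$, we have $F(c) \preceq c$.

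If $c$ is stable then $y_c \leq C \hat c$ for some integer $C$, by Lemma~\ref{lem:translation}(b). Suppose that $2^j > C$ and that the $j$th machine halts after $t$ steps. The minimum above must then be $2^{-j}$, and so $2^{-j} \leq C \hat c(\langle j,t \rangle) \leq 2C r_c(t)$. This gives a bound on $t$ which can be computed from $j$ and $c$.
\end{proof}

\section{Existence of effective jumps} \label{sec:effective}
Lemma~\ref{lem:halting} leaves room for a jump defined only on effective codes. Such a jump can indeed be computed, provided that we act on programs. Let $\varphi_i$ be the partial function computed by program $i$.

\begin{theorem} \label{thm:programs}
There is a recursive function $J$ such that whenever $\varphi_e$ and $\varphi_f$ are codes,
\begin{enumerate}[(a)]
 \item $\varphi_{J(e)}$ is a code and $\varphi_{J(e)} \prec \varphi_e$;
 \item if $\varphi_f \preceq \varphi_e$ then $\varphi_{J(f)} \preceq \varphi_{J(e)}$.
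\end{enumerate}
\end{theorem}

Following Dini, we enlarge a series by dividing its terms by a power of its remainders. To make the multipliers of different programs consistent, we hold a race at every coordinate. A program which finishes later uses a smaller multiplier, and borrows from the programs which finished earlier.

\begin{proof}
Say that program $i$ \emph{reaches $k$ by time $t$} if $t \geq i$ and, for some $N$ with $2^k \leq N \leq t$, the values $\varphi_i(0),\ldots,\varphi_i(N)$ are computed within $t$ steps, are non-decreasing, and satisfy
\[ 1-2^{-k} \leq \sum_{n \leq N} 2^{-\varphi_i(n)} < 1. \]
This is decidable. Let $t_i(k)$ be the least such $t$, or $\infty$ if there is none. A program for a code reaches every $k$, and any other program reaches only a finite initial segment of $\NN$.

If $i$ reaches $k$, then the formulas for $\hat c(k)$, $r_c(k)$ and $r_c(k+1)$ make sense for $c = \varphi_i$. Call the resulting positive rationals $x_i(k)$, $r_i(k)$ and $r_i(k+1)$. They satisfy the first inequality in~\eqref{eq:tail}. Summing over all $k$ reached by $i$, we get
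\begin{equation} \label{eq:dini}
 \sum_k \frac{x_i(k)}{\sqrt{r_i(k)}} \leq 4 \sum_k \Bigl( \sqrt{r_i(k)} - \sqrt{r_i(k+1)} \Bigr) \leq 4.
\end{equation}
When $i$ reaches $k$, define its multiplier by
\[ w_i(k) = \min \{ 2^j r_j(k)^{-1/4} : t_j(k) \leq t_i(k) \}. \]
If $\varphi_e$ is a code then $w_e(k) \to \infty$. Indeed, given $B$, the programs $j \geq B$ contribute values of at least $2^B$ to the minimum. Each of the remaining programs either reaches only finitely many $k$, or has $r_j(k) \to 0$.

For a program $e$ which computes a code, let
\[
 y_e(k) = \sum_{i \colon t_i(k) \leq t_e(k)} 4^{-i} w_i(k) \min(x_i(k),x_e(k)).
\]
This is a finite sum, and we can approximate it given $e$ and $k$. Its $i$th term is at most $2^{-i} r_i(k)^{-1/4} \sqrt{x_i(k) x_e(k)}$. The Cauchy--Schwarz inequality, together with~\eqref{eq:tail} and~\eqref{eq:dini}, therefore gives
\[
 \sum_{k \geq K} y_e(k) \leq \sum_i 2^{-i} \cdot 2 \sqrt{2 r_e(K)} = 4\sqrt{2r_e(K)}.
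\]
So $y_e \in \ell$, and a description of $y_e$ can be computed uniformly in $e$. Let $J(e)$ be the program which runs the algorithm of Lemma~\ref{lem:check} on this description.

The term $i = e$ shows that $y_e \geq 4^{-e} w_e x_e$. Hence $x_e \ll y_e$, and (a) follows from Lemma~\ref{lem:translation}(c).

For (b), suppose that $\varphi_f \preceq \varphi_e$, so that $x_e \leq C x_f$ for some $C \geq 1$. We split the terms of $y_e(k)$ into two groups. A term with $t_i(k) \leq t_f(k)$ is at most $C$ times the corresponding term of $y_f(k)$. A term with $t_i(k) > t_f(k)$ has $w_i(k) \leq w_f(k)$, and so is at most $4^{-i} C w_f(k) x_f(k)$. Altogether,
\[ y_e \leq C y_f + 2C w_f x_f \leq C(1 + 2 \cdot 4^f) y_f, \]
and Lemma~\ref{lem:translation}(a) completes the proof.
\end{proof}

Two programs for the same code may be sent to different codes, though by (b) the difference is bounded. Access to the program is essential.

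\begin{theorem} \label{thm:oracles}
No oracle algorithm computes an order-preserving map $F$ on the effective codes such that $F(c) \prec c$ for every effective code $c$. This holds even if the algorithm may diverge on all other oracles.
\end{theorem}
\begin{proof}
Suppose that there is such an algorithm. An \emph{expansion} is a finite or infinite sequence $p = (p_0,p_1,\ldots)$ of finitely supported rational members of $\ell$ with $\|p_j\| \leq 2^{-j}$. We write $\Sigma p$ for its sum and $|p|$ for its length. An effective infinite expansion yields a description of $x = \Sigma p$, hence an effective code $\check x$, hence the series $\Phi(p) = \widehat{F(\check x)}$. For finite $p$, we define $\Phi(p)$ by appending infinitely many zeros. By Lemma~\ref{lem:translation}, all effective expansions satisfy
\begin{equation} \label{eq:phi}
 \|\Phi(p)\| \leq 2, \qquad \Sigma p \ll \Phi(p), \qquad \Sigma p \leq \Sigma q \implies \Phi(p) \lesssim \Phi(q).
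\end{equation}
The rational $\Phi(p)(k)$ is computed from finitely many entries of $p$. So given a finite $p$, we can effectively \emph{freeze} coordinate $k$: we append enough zeros that all effective extensions share the value $\Phi(p)(k)$. Let $p * k$ denote $p$ followed by the entry $2^{-|p|} \one_{\{k\}}$.

We claim that for every finite $p$ and every integer $K$, some finite extension $p'$ of $p$ satisfies
\[ \Phi(p' * k)(k) > K 2^{-|p'|} \quad \text{for all } k \geq |p'|. \]
Otherwise, given any extension $p'$, we can search for some $k \geq |p'|$ violating the inequality, pass to $p' * k$, and freeze $k$. Repeating this forever produces an effective expansion $q$ with $\Phi(q)(k) \leq K (\Sigma q)(k)$ for infinitely many $k$, contradicting $\Sigma q \ll \Phi(q)$.

We now build two expansions in stages $C = 1,2,\ldots$, maintaining $\Sigma p \leq \Sigma q$ and $|p| \geq |q|+2$. Initially $p = (0,0)$ and $q$ is empty. At stage $C$, let $m = |q|$. Search for an extension $p'$ of $p$, of some length $n$, such that
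\[ \Phi(p' * k)(k) > C 2^{m+2-n} \quad \text{for all } k \in I = [n, n + 2^{n-m-1}). \]
By the claim, the search succeeds. Form $q'$ by appending to $q$ the entry $\Sigma p' - \Sigma p + 2^{-n} \one_I$, whose norm is at most $2^{1-|p|} + 2^{-m-1} \leq 2^{-m}$. Since $\|\Phi(q')\| \leq 2$, we can find $k \in I$ with $\Phi(q')(k) \leq 2/|I| = 2^{m+2-n}$. Replace $p$ by $p' * k$ and $q$ by $q'$, which preserves $\Sigma p \leq \Sigma q$. Freeze $k$ in both, and append zeros to $p$ until $|p| \geq |q|+2$.

In the limit we obtain effective expansions with $\Sigma p \leq \Sigma q$, such that for every $C$ there is $k$ with $\Phi(p)(k) > C \Phi(q)(k)$. This contradicts~\eqref{eq:phi}.
\end{proof}

\section{Existence of arbitrary jumps} \label{sec:jump}
We return to the set of all codes, and drop all definability requirements. We first give two hypotheses which imply that a jump exists.

A \emph{scale} is a set of codes, well-ordered from worse to better, which contains a code better than any given code. A partial order $P$ has the \emph{weak Freese--Nation property} if one can assign a countable set $f(x) \subseteq P$ to each $x \in P$ so that whenever $x \leq y$, some $z \in f(x) \cap f(y)$ satisfies $x \leq z \leq y$. Let WFN be the statement that $(\mathcal{P}(\NN),\subseteq)$ has this property. It is equivalent to the same statement for $\RR^\NN$ ordered pointwise~\cite[Lemma 1.1]{fgss}. It holds under the continuum hypothesis (CH), and also after adding $\aleph_2$ Cohen reals to a model of CH~\cite{fks}.

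\begin{theorem} \label{thm:exists}
If there is a scale, or if WFN holds, then there is a jump.
\end{theorem}

The second case uses an interpolation lemma of the classical du Bois-Reymond--Hadamard type.

\begin{lemma} \label{lem:interpolation}
Let $x \in \ell$, and let $U,V \subseteq \ell$ be countable sets such that $u \lesssim v$ for all $u \in U$ and $v \in V$, and $x \ll v$ for all $v \in V$. There is $z \in \ell$ such that $x \ll z$, $u \lesssim z$ for all $u \in U$, and $z \lesssim v$ for all $v \in V$.
\end{lemma}
\begin{proof}
By Filmus's theorem, some code $c$ is better than $\check x$ and than $\check u$ for all $u \in U$. By Lemma~\ref{lem:translation}(b) we may add $\hat c$ to $V$, and we may also add $0$ to $U$. Enumerate the two sets as $(u_i)_{i \in \NN}$ and $(v_j)_{j \in \NN}$, with repetitions if necessary. After multiplying each $v_j$ by a large constant, we have $v_j \geq u_i$ for $i \leq j$, $v_j \geq jx$, and $v_j(k) \geq 1$ for $k \leq j$.

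Let $z = \inf_j v_j$. The third condition makes $z$ everywhere positive. The first gives $z \geq \min(u_i,v_0,\ldots,v_{i-1})$, and so $u_i \lesssim z$. The second gives $x/z \leq \max(1/j, x/v_0,\ldots,x/v_{j-1})$ for all $j \geq 1$, and so $x \ll z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exists}]
Given a scale, let $F(c)$ be its first member which is better than $c$, as in~\cite[\S5]{almmv}. If $c \preceq d$ then $F(c) \prec d$, and so $F(c) \preceq F(d)$.

Now assume WFN, and let $f$ witness it for $\RR^\NN$. For $x \in \ell$, let $g(x) = \ell \cap \bigcup_{m \geq 1} f(mx)$. If $x \lesssim y$ then some $z \in g(x) \cap g(y)$ satisfies $x \lesssim z \lesssim y$. Call a set \emph{closed} if it contains $g(x)$ for each of its members $x$. The closure of a point is countable, and any union of closed sets is closed.

Well-order $\ell$ by repeatedly picking an unlisted point, and listing the unlisted members of its closure in order type at most $\omega$. The set $P_x$ of predecessors of $x$ is then the union of a closed set and a finite set $E_x$. Let $D_x = E_x \cup (g(x) \cap P_x)$, a countable set. If $y \in P_x$ and $y \lesssim x$, then $y \lesssim z \lesssim x$ for some $z \in D_x$, because either $y \in E_x$ or $g(y) \subseteq P_x$. The same holds with the order reversed.

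Define $\Phi(x)$ recursively by applying Lemma~\ref{lem:interpolation} to $x$ and
\[ U = \{\Phi(z) : z \in D_x,\ z \lesssim x\}, \qquad V = \{\Phi(z) : z \in D_x,\ x \lesssim z\}. \]
Inductively, $\Phi$ preserves $\lesssim$ on $P_x$ and satisfies $y \ll \Phi(y)$ there, so the lemma applies. By the choice of $D_x$, both properties extend to $P_x \cup \{x\}$. Finally, let $F(c) = \check y$ for $y = \Phi(\hat c)$. By Lemma~\ref{lem:translation}, $F$ is a jump.
\end{proof}

Filmus's model without a scale~\cite[\S4]{filmus} is obtained from a finite support product of $\aleph_2$ countable atomless forcings, which amounts to adding $\aleph_2$ Cohen reals. If the ground model satisfies CH, it therefore contains a jump but no scale. By contrast, null sets have no monotone Borel hulls in this model~\cite{em}.

To rule out jumps we need a different forcing. It adds $\aleph_1$ series, together with upper bounds for $\aleph_2$ almost disjoint subfamilies. Any way of improving the series will depend on only $\aleph_1$ of the bounds, and will make every other subfamily unbounded. Each bound is added by a restricted form of the usual localization forcing~\cite{bj}; restricted forms were also used by Burke and Kada~\cite{bk}. Similar two-level configurations obstruct the weak Freese--Nation property in~\cite{fgss}.

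We work over a countable transitive model $M$ of ZFC. In $M$, fix uncountable sets $L_\delta \subseteq \omega_1$, for $\delta < \omega_2$, any two of which have countable intersection. Such a family exists in ZFC~\cite[II.1]{kunen}.

\begin{definition}
A \emph{condition} $p$ consists of a height $h \in \NN$, a finite set $u(p) \subseteq \omega_1$, a sequence $g_\xi \in \NN^h$ for each $\xi \in u(p)$, and finitely many \emph{promises} $(\delta,\xi,t)$, where $\delta < \omega_2$, $\xi \in u(p) \cap L_\delta$ and $t \leq h$. There is at most one promise for each pair $(\delta,\xi)$. Let $\nu_\delta(p)$ be the number of $\delta$-promises, that is, promises whose first entry is $\delta$, and let
\[ T_\delta(p) = \{ (n,g_\xi(n)) : (\delta,\xi,t) \text{ is a promise and } t \leq n < h \}. \]
We require that for every $\delta$, the \emph{load}
\[ \lambda_\delta(p) = \sum_{(n,i) \in T_\delta(p)} 2^{-n} + \nu_\delta(p) 2^{1-h} \]
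be less than $1$. A condition extends $p$ if its height is at least $h$, it extends all sequences of $p$, and it contains all promises of $p$. The resulting forcing is $\PP$.
\end{definition}

Raising the height by one, with arbitrary new values, adds at most $\nu_\delta(p)2^{-h}$ to the first term of the load and removes exactly that much from the second. Hence \emph{an extension with no new $\delta$-promises does not increase $\lambda_\delta$}. This has two consequences.
\begin{enumerate}[(P1)]
\item Any $\xi$ can be added to $u(p)$. If $\xi \in L_\delta$ and $p$ has no promise for $(\delta,\xi)$, then $(\delta,\xi,t)$ can be added for every sufficiently large $t$, after raising the height to $t$.
\item If $p$ is compatible with a condition $a$ which has no $\delta$-promises, then they have a common extension $q$ with $\lambda_\delta(q) \leq \lambda_\delta(p)$. Indeed, take any common extension and delete the $\delta$-promises which are not in $p$.
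\end{enumerate}

\begin{lemma} \label{lem:amalgam}
Every uncountable indexed family of conditions has an uncountable subfamily, of a common height $h$, for which there is a finite set $R \subseteq \omega_2$ with the following properties.
\begin{enumerate}[(a)]
\item Any members $p_0,\ldots,p_{k-1}$ of the subfamily have a common extension.
\item Let moreover $\xi_i \in u(p_i)$ be distinct, and let $n \geq h$. Suppose that $\lambda_\delta(p_0) + k2^{-n} < 1$ for every $\delta \in R$ such that $L_\delta$ contains some $\xi_i$. Then the common extension can be chosen so that $g_{\xi_i}(n) = i$ for all $i < k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v(p) = \{\delta : \nu_\delta(p) > 0\}$. By the $\Delta$-system lemma, we can assume that the sets $u(p)$ form a $\Delta$-system, and that the sets $v(p)$ form a $\Delta$-system with some root $R$. There are only countably many isomorphism types over the roots. So we can also assume that the conditions have the same height, and that any two are isomorphic through bijections between their sets $u$ and between their sets $v$ which fix the roots pointwise.

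Take the union $q$ of $p_0,\ldots,p_{k-1}$, and extend all of its sequences by zeros to a large height $h'$. In case (b), make the exceptions $g_{\xi_i}(n) = i$. Only the loads need checking. If $\delta \notin R$ then all $\delta$-promises come from a single $p_i$, and so $\lambda_\delta(q) \leq \lambda_\delta(p_i) < 1$.

Suppose that $\delta \in R$. Without the exceptions, the isomorphisms show that all the $p_i$ contribute the same set to $T_\delta(q)$, so that the first term of the load is at most $\lambda_\delta(p_0)$. The exceptions add at most $k2^{-n}$, and add nothing unless $L_\delta$ contains some $\xi_i$. The second term is at most $k\nu_\delta(p_0)2^{1-h'}$. Hence $\lambda_\delta(q) < 1$ for large $h'$.
\end{proof}

By (a), $\PP$ has the countable chain condition, and so preserves cardinals. Let $G$ be generic. By (P1), it determines functions $g_\xi \in \NN^\NN$ and sets $T_\delta = \bigcup_{p \in G} T_\delta(p)$ such that for $\xi \in L_\delta$, all but finitely many pairs $(n,g_\xi(n))$ lie in $T_\delta$. Also $\sum_{(n,i) \in T_\delta} 2^{-n} \leq 1$.

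Using a fixed bijection, we index members of $\ell$ by $\NN \times \NN$. Define
\[
 x_\xi(n,i) = \begin{cases} 2^{-n} & \text{if } i = g_\xi(n), \\ 0 & \text{otherwise,} \end{cases} \qquad
 z_\delta(n,i) = 2^{-n} \one_{T_\delta}(n,i) + 2^{-n-i}.
\]
These series belong to $\ell$, and $x_\xi \lesssim z_\delta$ whenever $\xi \in L_\delta$.

\begin{lemma} \label{lem:unbounded}
In $M[G]$, let $(y_\xi)_{\xi < \omega_1}$ be members of $\ell$ with $x_\xi \ll y_\xi$. Then for some $\delta$, no $z \in \ell$ satisfies $y_\xi \lesssim z$ for all $\xi \in L_\delta$.
\end{lemma}
\begin{proof}
We argue in $M$, with names $\dot y_\xi$ chosen so that every condition forces the hypothesis. For $\xi < \omega_1$ and $K \in \NN$, choose a maximal antichain $A_{\xi,K}$, each member of which forces, for some particular $N$, that
\begin{equation} \label{eq:gain}
 \dot y_\xi(n,\dot g_\xi(n)) \geq K2^{-n} \quad \text{for all } n \geq N.
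\end{equation}
These antichains contain at most $\aleph_1$ conditions in total. Fix $\delta < \omega_2$ such that none of these conditions has a $\delta$-promise.

Suppose that some $p$ forces that $\|\dot z\| \leq 1$ and that $\dot y_\xi \lesssim \dot z$ for all $\xi \in L_\delta$. For each $\xi \in L_\delta$, choose an extension $p_\xi$ of $p$ and positive integers $C,m$ such that
\[ \xi \in u(p_\xi), \qquad p_\xi \Vdash \dot y_\xi \leq C \dot z, \qquad \lambda_\delta(p_\xi) < 1-2^{-m}. \]
We keep uncountably many $\xi$ with the same $C$ and $m$, and put $K = 2^{m+1}C$.

By (P2), $p_\xi$ has an extension $q_\xi$ which extends a member of $A_{\xi,K}$ and still satisfies $\lambda_\delta(q_\xi) < 1-2^{-m}$. Keep uncountably many $\xi$ for which $q_\xi$ forces~\eqref{eq:gain} with the same $N$. Pass to a subfamily as in Lemma~\ref{lem:amalgam}, with parameters $h$ and $R$. Finally, discard the countably many $\xi$ which lie in $L_{\delta'}$ for some $\delta' \in R \setminus \{\delta\}$.

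Let $n = \max(h,N,m)$ and $k = 2^{n-m}$, and pick distinct $\xi_0,\ldots,\xi_{k-1}$ among the remaining indices. Since $\lambda_\delta(q_{\xi_0}) + k2^{-n} < 1$, Lemma~\ref{lem:amalgam}(b) gives a common extension of the conditions $q_{\xi_i}$ in which $g_{\xi_i}(n) = i$. This extension forces
\[
 C \geq C \sum_{i<k} \dot z(n,i) \geq \sum_{i<k} \dot y_{\xi_i}(n,i) \geq kK2^{-n} = 2C,
\]
which is absurd.
\end{proof}

\begin{theorem} \label{thm:no-jump}
The model $M[G]$ contains no jump. Consequently, if ZFC is consistent then it neither proves nor refutes the existence of a jump.
\end{theorem}
\begin{proof}
Suppose that $F$ is a jump, and let $y_\xi = \widehat{F(\check x_\xi)}$. Lemma~\ref{lem:translation}(b) gives $x_\xi \ll y_\xi$. For every $\delta$ and every $\xi \in L_\delta$ we have $\check z_\delta \preceq \check x_\xi$, hence $F(\check z_\delta) \preceq F(\check x_\xi)$, hence $y_\xi \lesssim \widehat{F(\check z_\delta)}$. This contradicts Lemma~\ref{lem:unbounded}. On the other hand, CH implies that there is a jump, by Theorem~\ref{thm:exists}.
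\end{proof}

\section{Discussion} \label{sec:discussion}
\textbf{Weak jumps.} The abstract notion of jump in~\cite{hs,almmv} asks only for an order-preserving $F$ with $F(c) \preceq c$ and $c \npreceq F(c)$. Theorem~\ref{thm:stable} shows that even such an operator cannot be Borel. Its existence, however, is provable in ZFC. Andrews et al.~\cite{almmv} observe that every upper semilattice without a maximum has a jump in this sense, so it suffices to check that $\min(c,d)$ is within a constant of a code.

In the Kraft series of a code, each remainder is a positive multiple of the preceding term. Hence for $e = \min(c,d)+1$, each term $2^{-e(n)}$ is at most the sum of the later terms. Since $1/2 \leq \sigma(e) \leq 1$, the greedy algorithm finds a subseries with sum $1-\sigma(e)$. Shortening the corresponding codewords by one bit and sorting gives a code between $e-1$ and $e$. Thus the independence result comes from requiring that the savings tend to infinity, as opposed to being unbounded.

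\textbf{Cicho\'n's diagram.} If $M$ satisfies CH, then $M[G]$ satisfies $\mathrm{non}(\mathcal{M}) = \aleph_1$ and $\mathrm{cov}(\mathcal{M}) = \mathfrak{c} = \aleph_2$, where $\mathcal{M}$ is the meager ideal. Counting names gives $\mathfrak{c} \leq \aleph_2$. For $\alpha < \omega_2$, define $s_\alpha \in 2^\NN$ by letting $s_\alpha(j)$ be the parity of $t$ in the generic promise $(\delta,\min L_\delta,t)$, where $\delta = \omega \cdot \alpha + j$. It suffices to show that every dense open set $U$ contains $s_\alpha$ for all but countably many $\alpha$.

For each binary string $\tau$, fix a maximal antichain deciding an extension $\tau'$ of $\tau$ whose cylinder lies in $U$. For all but countably many $\alpha$, these antichains have no promises in the block $\{\omega \cdot \alpha + j : j \in \NN\}$. Given such an $\alpha$, extend any condition so that it decides a prefix $\tau$ of $s_\alpha$ and has no promises in the rest of the block. As in (P2), extend it to decide $\tau'$ without new promises in the block. Then use (P1) to make $\tau'$ a prefix of $s_\alpha$.

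These values determine all the cardinals in Cicho\'n's diagram, and they are also the values obtained by adding $\aleph_2$ Cohen reals to a model of CH~\cite{bj}. So two models can agree on the entire diagram while only one of them has a jump. We do not know whether there is a jump in the random real model.

\end{document}
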